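# The closest vector problem beyond clustering: polynomial-time compression near the Shannon bound with irregular LDPC codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the closest vector problem on binary codes defined by sparse random parity checks. Numerical work suggests that it becomes hard when the code breaks into distant clusters. We prove that this is so for stable encoders, but not for polynomial-time algorithms in general.

For every rate $R$ and every $\varepsilon>0$ we give an explicit bounded-degree profile whose random code has, with high probability, rate within $\varepsilon$ of $R$ and linear minimum distance. On this code a randomized $O(n^3)$ algorithm finds, for *every* target, an exact codeword within $\varepsilon$ of the Shannon distortion. The degrees and the hidden constant grow very fast as $\varepsilon\to0$. The same code is decoded close to capacity on the binary symmetric channel by Belief Propagation followed by bit flipping. Yet no stable encoder has distortion below $1/2$ on it.

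For the ensemble with variables of degree two and three and checks of degree three, we locate the clustering transition exactly at rate $1/5$. The best distortion of stable encoders jumps there, while that of polynomial-time encoders is continuous.

## I. Introduction

A sparse $m\times n$ matrix $H$ over $\mathrm{GF}(2)$ defines a low-density parity-check (LDPC) code $\mathcal C=\{x:Hx=0\}$, the solution set of a XORSAT instance. The Closest Vector Problem (CVP) asks for a codeword as close as possible to a target $y\in\{0,1\}^n$. Its difficulty may come from the cost function, or from the geometry of $\mathcal C$ itself.

Braunstein, Budzynski, Crotti and Ricci-Tersenghi [1] compared these two effects by the cavity method and by simulation. Their message-passing algorithms passed through the glass transition of the cost function, but deteriorated sharply near the clustering transition of $\mathcal C$. They proposed clustering as the origin of hardness, and asked how it relates to the overlap gap property [2]. They also argued that compression and error correction call for different codes.

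We show that clustering obstructs stable algorithms, and that the obstruction can be removed by Gaussian elimination on a small fraction of the variables. On a suitable ensemble this takes the distortion from $1/2$ essentially to the Shannon bound.

### A. Compression

Write $|x|$ for the Hamming weight, $d_H(x,y)=|x+y|/n$ for the distortion, and $h$ for the binary entropy in bits. A code of rate $R$ cannot represent a uniform target with average distortion below
$$D_R=h^{-1}(1-R).$$
Gaussian elimination alone gives $(1-R)/2$ on any linear code [3].

Our main result, Theorem 4, concerns the ordinary random ensemble in which the numbers of variables and checks of degree $d$ are proportional to $1/d$ over a long but bounded range. We reach distortion $D_R+\varepsilon$ in polynomial time for every target, including targets chosen after seeing $H$. These codes have linear minimum distance, so every cluster is a single point. They also correct random errors at any rate up to $D_R-\varepsilon$.

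As a consequence, when the target is a codeword with independent bit flips, CVP on this ensemble is solved to expected additive error $2\varepsilon+o(1)$ at every noise level. This contrasts with the hard regime observed for another ensemble in [1, Appendix D].

### B. Relation with previous works

Sparse-graph codes are known to approach $D_R$ under exhaustive encoding [4, 5]. Message-passing encoders come close to it in simulations [6–8]. Efficient encoders with proofs exist for structured codes, such as polar codes [9] and concatenations of short blocks [10].

Our contribution is therefore not the existence of an efficient compressor. It is the near-optimal solution of CVP on an unstructured random LDPC ensemble. To our knowledge, no polynomial-time encoder was known to approach $D_R$ on such an ensemble, even for a uniform target.

For channel coding, Mergen recently proved that uncoupled irregular ensembles achieve capacity under Belief Propagation (BP). We follow the account of Kudekar and Urbanke [11], who use profiles that are flat on a logarithmic scale. The decoding part of Theorem 4 is an instance of that phenomenon and is not claimed as new. We include a proof because we need it for our particular ensemble.

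Overlap gaps are known not to imply hardness in general [12]. Closest to our setting, Zhou, Shutty, Sellke and Jordan [13] show that Gaussian elimination samples Max-XORSAT Gibbs measures at some temperatures where stable algorithms fail. The separation proved here runs from the trivial value to the optimal one.

Several ingredients have precedents:

- Imposing constraints one at a time while maintaining a Gibbs sample is the strategy of Efthymiou [14].
- Randomized rounding under a test channel is used in [9].
- Tree reconstruction is the criterion for local quantum decoders in [15, 16].
- The potential in Lemma 6 is part of the usual density evolution potential [11, 17].
- Section III uses the approximate triangulation of [18] and the classical criterion for short codewords [19].

### C. Relation between clustering and stability

An *encoder* $A$ takes $H$, $y$ and a random seed, and returns a vector that is a codeword with probability $1-o(1)$. For a uniform target $y$ and a uniform coordinate $i$, its distortion and sensitivity are
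$$D_n=\mathbb E\,d_H(A(y),y),\qquad \chi_n=\mathbb E\,d_H\big(A(y),A(y+1_i)\big).$$
Here $1_i$ is a unit vector, and both runs use the same matrix and seed.

The encoder is *stable* if $\chi_n\to0$. No bound on its running time is imposed. For example, a bounded number of message-passing rounds on a graph of bounded degree has $\chi_n=O(1/n)$.

Call an ensemble *$\gamma$-separated* if the codewords of weight below $\gamma n$ together cover $o(n)$ coordinates in expectation. This is an overlap gap that holds for all targets at once.

**Lemma 1.** On a $\gamma$-separated ensemble, every encoder satisfies $\chi_n\ge\gamma(1-2D_n)-o(1)$. In particular, a stable encoder has $D_n\ge 1/2-o(1)$.

*Proof.* If the two outputs agree at $i$, then one of them disagrees with its own target at $i$. This has probability at most $2D_n$. If they differ at $i$, then, outside an event of probability $o(1)$, their difference is a codeword of weight at least $\gamma n$. ∎

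### D. Organization

Section II defines the ensembles and recalls the calculus of BP messages. Section III treats the ensemble of [1]. Section IV, which does not depend on Section III, states the main theorem and constructs the encoder. Appendix A proves a rank estimate, and Appendix B treats distance and decoding.

## II. Definition of the model and density evolution formalism

### A. Definition of the model

Columns of $H$ are variables and rows are checks. We write $H_Y$ for the rows in a set $Y$. A *column basis* of a matrix is a set of variables whose columns form a basis of its column space.

The notation $o(\cdot)$ and the phrase "with high probability" (w.h.p.) refer to $n\to\infty$ with the degree profile fixed. Algorithms may use fixed real constants, and a draw from a finite distribution counts as one operation.

### B. Random ensembles of instances

Each node has a prescribed number of half-edges, and the two sides are matched uniformly. The entry $H_{ai}$ is the number of edges between $a$ and $i$, modulo 2.

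We use the standard local convergence of this model [20]. For a fixed radius, the empirical law of neighborhoods converges in probability to that of a random tree. Each non-root node of this tree has an independent degree, distributed as the degree at the end of a uniform edge. In particular, w.h.p. all but $o(n)$ balls of that radius are trees.

**The $(2,3)$ ensemble** is the one studied in [1, Section IV]. For $0<R\le1/3$ it has $m=\lceil(1-R)n\rceil$ checks of degree 3, $n_3=3m-2n$ variables of degree 3, and $n_2=n-n_3$ variables of degree 2. The fraction of edges at variables of degree 2 tends to
$$\beta=\frac{2R}{1-R}.$$
Thus $\beta=1/2$ exactly when $R=1/5$.

**The harmonic ensemble** has parameters $R\in(0,1)$ and integers $5\le d_0<\Delta$. Put
$$\alpha=1-R,\quad K=\lceil\Delta/\alpha\rceil,\quad \Delta'=\Delta-d_0+1,\quad \alpha'=\Delta'/K<\alpha,\quad L=\ln\Delta .$$
The graph has

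- $\nu/d$ variables of degree $d$, for $d_0\le d\le\Delta$;
- $\alpha'\nu/k$ checks of degree $k$, for $1\le k\le K$.

The size parameter $\nu$ tends to infinity through values that make these numbers integers. There are $N=\Delta'\nu$ edges, and the degrees at the two ends of a uniform edge are uniform on their ranges. For fixed $d_0$ and $\Delta\to\infty$ we have $n=\nu(L+O(1))$, while $\alpha'$ and $m/n$ tend to $\alpha$.

### C. Message densities

On a tree, a BP message describes a uniform bit seen through a binary-input symmetric channel. Let $\theta\in[0,1]$ be the absolute bias of the posterior. For a channel $\mathsf u$, set
$$\mathrm{Ent}(\mathsf u)=\mathbb E\,h\Big(\frac{1-\theta}2\Big),\qquad \mathrm{Bh}(\mathsf u)=\mathbb E\sqrt{1-\theta^2}.$$

The variable operation $\mathsf u\circledast\mathsf v$ combines independent observations of one bit. The check operation $\mathsf u\boxtimes\mathsf v$ describes the sum of two independently observed bits, and multiplies the biases. We write $\mathsf p$ for the perfect channel and $\mathsf o$ for the useless one, so that $\mathsf u^{\boxtimes0}=\mathsf p$.

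The following facts are standard [20, Chapter 4]. Both operations are bilinear, commutative and associative, and they preserve the degradation order. Entropy is linear and does not decrease under degradation. Moreover,
$$\mathrm{Bh}(\mathsf u\circledast\mathsf v)=\mathrm{Bh}(\mathsf u)\mathrm{Bh}(\mathsf v),\qquad \mathrm{Bh}^2\le\mathrm{Ent}\le\mathrm{Bh}\le\sqrt{1-(\mathbb E\theta)^2}.\tag{1}$$
The chain rule gives two expressions for one quantity:
$$J(\mathsf u,\mathsf v):=\mathrm{Ent}(\mathsf u)-\mathrm{Ent}(\mathsf u\circledast\mathsf v)=\mathrm{Ent}(\mathsf u\boxtimes\mathsf v)-\mathrm{Ent}(\mathsf v).\tag{2}$$

Finally, let $\mathsf v'$ be degraded from $\mathsf v$, with all output alphabets finite. Then
$$\mathrm{Ent}(\mathsf w\circledast\mathsf v')-\mathrm{Ent}(\mathsf w\circledast\mathsf v)\ \text{ does not decrease when }\mathsf w\text{ is degraded.}\tag{3}$$
Indeed, let $X$ be the bit and $V,V',W$ the outputs, with $V'$ generated from $V$. In terms of Shannon entropy $\mathbb H$, the difference equals
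$$I(X;V\mid V',W)=\mathbb H(V\mid V',W)-\mathbb H(V\mid V',X).$$
Degrading $W$ can only increase the first term.

## III. A simple case: degrees two and three

### A. Statement

For the $(2,3)$ ensemble, let $D_{\rm poly}(R)$ be the infimum of $\limsup_n D_n$ over randomized polynomial-time encoders.

**Theorem 2.** The following hold in the $(2,3)$ ensemble.

(a) If $R<1/5$, the ensemble is $\gamma$-separated for some $\gamma>0$. Hence stable encoders have distortion at least $1/2-o(1)$.

(b) If $1/5\le R\le1/3$ and $\sigma>0$, then w.h.p. the code has a basis of words of weight at most $\sigma n$. There is a polynomial-time encoder with $D_n\le(1-R)/2+o(1)$ and $\chi_n\le\sigma+o(1)$.

(c) The function $D_{\rm poly}$, defined on $(0,1/3]$, is continuous at every point of $[1/5,1/3]$. In particular it is continuous from both sides at $1/5$.

The clustering rate, estimated as $0.197$ in [1], is therefore $1/5$. Letting $\sigma\to0$ slowly in (b) gives a stable encoder. So the best stable distortion jumps there from at most $2/5$ to $1/2$, whereas the best polynomial-time distortion does not jump.

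### B. Short codewords

We prove (a). Let $N=3m$, and write $\beta$ here for the exact ratio $2n_2/N$.

A codeword marks the half-edges of its support, and every check must receive zero or two marks. Suppose there are $2j$ marks. The number of admissible sets on the check side is $\binom mj3^j\le N^j/j!$. Taking $t^2=2j/(\beta N)$, the number of variable sets with $2j$ half-edges is at most
$$t^{-2j}e^{n_2t^2+n_3t^3}\le\Big(\frac{e\beta N}{2j}\Big)^je^{O(j\sqrt{j/N})}.$$

We have $\binom N{2j}\ge(N-2j)^{2j}/(2j)!$ and $(2j)!/j!\le2(4j/e)^j$. For $j\le N/4$, the expected number of such codewords is therefore at most
$$2(2\beta)^je^{O(j\sqrt{j/N})}.$$
Since $2\beta$ stays below 1, this is at most $2q^j$, with $q<1$ fixed, for $j\le 3\gamma n/2$ and small $\gamma$. Each such word has weight at most $j$. The codewords of weight below $\gamma n$ thus have expected total weight $O(1)$. ∎

### C. Rounding an almost-codeword

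**Lemma 3.** Let $R_0\in[1/5,1/3]$ and $0<\sigma<1$. There is $\zeta>0$ with the following property. If $|R-R_0|\le\zeta$, one can find in polynomial time a column basis $I$ of $H$ such that, w.h.p., every $e$ supported on $I$ with $|He|\le\zeta n$ has $|e|\le\sigma n$.

*Proof.* We use leaf removal started from a seed. In round 0, remove each check independently with probability $\tau$. In each later round, look for variables with exactly one edge to the checks still present. Remove every check reached by such an edge, and choose one of these variables as its *pivot*.

On the limiting tree, let $x_t$ be the probability that a check is removed by round $t$ when its parent may not serve as pivot. With $\ell(x)=\beta x+(1-\beta)x^2$,
$$x_0=\tau,\qquad x_{t+1}=f(x_t):=1-(1-\tau)(1-\ell(x_t))^2 .$$
This sequence is nondecreasing. The fraction of checks present after round $t+1$ tends to $(1-\tau)(1-\ell(x_t))^3$.

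Since $1-\ell(x)=(1-x)(1+(1-\beta)x)$, we always have
$$1-f(x)\le4(1-x)^2.\tag{4}$$
For $\beta\ge1/2$ we also have
$$1-f(x)\le(1-\tau)(1-x)\big(1-\tfrac34x^2-\tfrac14x^3\big).\tag{5}$$

Choose the constants in the following order.

1. By (5), there is $b>0$ such that $f(x)\ge x+b$ on $[\sigma/6,7/8]$, for all $\tau$ and all $R$ near $R_0$.
2. Choose $j$ so that $r=\lceil1/b\rceil+j+1$ satisfies $3^r2^{-2^j}\le\sigma/20$.
3. Set $\tau=3^{-r}\sigma/20$.
4. Using (5) again, choose $\zeta\le\tau$ so small that $|R-R_0|\le\zeta$ implies both the bound in step 1 and $f(x)>x$ on $[0,7/8]$.

The first time $t_0$ with $x_{t_0}\ge\sigma/6$ is then finite. W.h.p. rounds $1,\dots,t_0$ produce at most $\sigma n/2+o(n)$ pivots. Stop after round $t_0+r$. By (4), at most $2^{-2^j}n+o(n)$ checks remain.

Let $E$ consist of the remaining checks and those removed in round 0. Then $3^r|E|\le\sigma n/10+o(n)$. The $m-|E|$ pivot columns are triangular on the rows outside $E$, hence independent. Extend them to a column basis $I$, using at most $|E|$ more columns.

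Let $e$ be supported on $I$, and let $N_t$ count its nonzero pivots from round $t$. If the pivot of a check $a$ is nonzero, then either $(He)_a=1$ or $a$ contains another nonzero variable. That variable cannot be a pivot from the same or an earlier round. A later pivot has at most two edges besides the one to its own check. Therefore
$$N_t\le|He|+3|E|+2\sum_{t'>t}N_{t'} .$$
The last $r$ rounds consequently contribute at most $3^r(|He|+3|E|)$. If $|He|\le\zeta n$, then
$$|e|\le\frac{\sigma n}2+3^r\big(\zeta n+4|E|\big)+o(n)\le\frac{19}{20}\sigma n+o(n).\qquad\blacksquare$$

### D. Consequences for encoders

For $s$ in the image of $H$, let $e(s)$ be the unique solution of $He=s$ supported on $I$.

To prove (b), use the linear encoder $y\mapsto y+e(Hy)$. For uniform $y$, the vector $e(Hy)$ is uniform on the coordinates $I$. The distortion is thus at most $m/(2n)$.

Flipping $y_i$ changes the output by $1_i+e(H1_i)$. Since $|H1_i|\le3$, Lemma 3 applied with $\sigma/2$ bounds the weight of this word by $\sigma n$. These words span the code, so they contain a basis. This proves (b).

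For (c), give variable $i$ the half-edges $2i-1$ and $2i$, and also $2n+i$ if $i\le n_3$. Give check $a$ the half-edges $3a-2,3a-1,3a$. An instance is now a uniform permutation of $3m$ points.

Deleting the last point from its cycle preserves uniformity. So does inserting a new point in a uniform position, with the option of making it a fixed point. Each operation adds or removes at most three edges. Thus an instance $H$ of rate $R$ can be turned efficiently into a correctly distributed instance $H'$ of rate $R'$, with at most $9|m-m'|$ edges changed.

Suppose that $|R-R_0|\le\zeta$ and $|R-R'|\le\zeta/10$. Run any polynomial-time encoder on $(H',y)$. The resulting codeword $x'$ violates at most $\zeta n$ checks of $H$. By Lemma 3, the codeword $x'+e(Hx')$ is w.h.p. within distance $\sigma$ of $x'$. Hence
$$D_{\rm poly}(R)\le D_{\rm poly}(R')+\sigma .$$
Taking $R=R_0$, and then $R'=R_0$, proves (c). ∎

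## IV. Moving to widely spread degrees

### A. Statement

**Theorem 4.** Fix $R\in(0,1)$ and $0<\varepsilon<\min(D_R,\frac12-D_R)$. In the harmonic ensemble, take $d_0$ sufficiently large and then $\Delta$ sufficiently large. There is $\gamma>0$ such that the following hold.

(a) *Distance.* W.h.p. the code has rate within $\varepsilon$ of $R$ and minimum distance at least $\gamma n$. Hence stable encoders have distortion at least $1/2-o(1)$.

(b) *Compression.* There is a randomized $O(n^3)$ algorithm that always returns a codeword $x$. W.h.p. over $H$, for every $y\in\{0,1\}^n$,
$$\Pr\big[d_H(x,y)\le D_R+\varepsilon\big]\ge1-e^{-\varepsilon n/4},$$
where the probability is over the algorithm alone.

(c) *Decoding.* For each fixed $p\le D_R-\varepsilon$, BP followed by bit flipping w.h.p. recovers a codeword sent over the binary symmetric channel with flip probability $p$.

In particular, the covering radius is at most $(D_R+\varepsilon)n$.

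**Corollary 5.** In the same ensemble, fix any $p\in[0,1/2]$. Let $y$ be a uniform codeword with each bit flipped independently with probability $p$. Given $H$, $y$ and $p$, an $O(n^3)$ algorithm returns a codeword $x$ with
$$\mathbb E\Big[d_H(x,y)-\min_{x'\in\mathcal C}d_H(x',y)\Big]\le2\varepsilon+o(1).$$

Parts (a) and (c) and the corollary are proved in Appendix B. The rest of this section proves (b), for any fixed $d_0\ge5$.

The encoder solves the checks of smallest degree first, by linear algebra. It leaves the checks of largest degree to the end, and solves them by linear algebra too. The latter are few but carry almost all the edges. Without them the variables can move locally, and the remaining checks are imposed by heat-bath steps that preserve the law of the distortion pattern.

Set
$$\delta=D_R+\frac\varepsilon2,\qquad g=\frac{h(\delta)-\alpha}3>0,$$
$$M=\lceil L^3\rceil,\qquad Q=\lceil e^{\sqrt L}\rceil,\qquad r=\lceil L/g\rceil,\qquad \eta=e^{-g^2M/16}.$$
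Except in running times and in $o(\cdot)$ terms, implicit constants in this section and in Appendix A do not depend on $\Delta$. We always take $\Delta$ sufficiently large.

A ball of radius $2r+1$ has at most $\Gamma=(K+1)^{2r+1}=e^{O(L^2)}$ nodes. Call a set of nodes *negligible* if w.h.p. it has size at most $e^{-\kappa M}n$, for some $\kappa>0$ independent of $\Delta$. Since $M\ge L^3$, the nodes within distance $2r+1$ of a negligible set again form a negligible set.

### B. Variables keep their entropy

Consider the random tree hanging from the variable end $i$ of a uniform edge, cut at depth $2r$. Put independent Bernoulli$(\delta)$ bits $e_j$ on its variables.

**Lemma 6.** Let $d_1$ and $K'$ be integers with $d_0\le d_1\le\Delta/2$ and $d_1K'\le gK$. Reveal the tree, together with

- the bits at depth $2r$;
- the bits at variables of degree less than $d_1$;
- the parities of $e$ at checks of degree at most $K'$.

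Then the conditional entropy of $e_i$ is at least $g/2$.

*Proof.* Knowing the parities of $e$ is equivalent to observing $e$ plus a uniform solution of the corresponding checks. The posterior bias therefore follows density evolution for the binary symmetric channel $\mathsf c$ with parameter $\delta$. Starting from $\mathsf u_0=\mathsf p$,
$$\mathsf v_{t}=\frac1K\sum_{k=1}^{K'}\mathsf u_{t-1}^{\boxtimes(k-1)}+\Big(1-\frac{K'}K\Big)\mathsf o,\qquad 
\mathsf u_t=\frac1{\Delta'}\sum_{d=d_1}^{\Delta}\mathsf c\circledast\mathsf v_t^{\circledast(d-1)}+\frac{d_1-d_0}{\Delta'}\,\mathsf p .$$
The entropy in question is $\mathrm{Ent}(\mathsf u_r)$. By induction, both sequences become more degraded as $t$ grows.

Write $\phi_d(\mathsf v)=\mathrm{Ent}(\mathsf c\circledast\mathsf v^{\circledast d})$. Because the edge degrees are uniform, both expressions in (2) telescope:
$$\Delta'J(\mathsf u_t,\mathsf v_t)=\phi_{d_1-1}(\mathsf v_t)-\phi_\Delta(\mathsf v_t),\qquad 
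\Delta'J(\mathsf u_t,\mathsf v_{t+1})=\alpha'\,\mathrm{Ent}\big(\mathsf u_t^{\boxtimes K'}\big).\tag{6}$$
The second quantity is at most $\alpha$. With probability at least $1-d_1K'/K$, all of $d_1-1$ incoming messages are useless. Hence $\phi_{d_1-1}(\mathsf v_t)\ge h(\delta)-g=\alpha+2g$.

Consider the potential
$$\Phi(\mathsf v)=\sum_{d=d_1}^\Delta\frac{\phi_d(\mathsf v)}d\in[0,L].$$
In $\phi_d$, replace the $d$ copies of $\mathsf v_t$ by $\mathsf v_{t+1}$ one at a time. By (3), every replacement increases the entropy at least as much as the first. Summing over $d$ and using (6),
$$\begin{aligned}
\Phi(\mathsf v_{t+1})-\Phi(\mathsf v_t)&\ge\Delta'\big[\mathrm{Ent}(\mathsf u_t\circledast\mathsf v_{t+1})-\mathrm{Ent}(\mathsf u_t\circledast\mathsf v_t)\big]\\
&=\Delta'\big[J(\mathsf u_t,\mathsf v_t)-J(\mathsf u_t,\mathsf v_{t+1})\big]\\
&\ge 2g-\phi_\Delta(\mathsf v_t).
\end{aligned}$$

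Sum over $t=1,\dots,r$. Monotonicity gives $L\ge r\,(2g-\phi_\Delta(\mathsf v_r))$, so $\phi_\Delta(\mathsf v_r)\ge g$. At least half of the edges lead to variables of degree at least $d_1$, and $\phi_{d-1}\ge\phi_\Delta$ for each of them. Thus $\mathrm{Ent}(\mathsf u_r)\ge g/2$. ∎

### C. Sorting the checks

Call a check *light* if its degree is at most $M$, *heavy* if its degree exceeds $\Delta/M$, and *middle* otherwise.

Let $W$ be the set of variables of degree at most $Q$. Let $S$ be the set of heavy checks $a$ for which some vector $w_a$ supported on $W$ satisfies $Hw_a=1_a$. A check in $S$ can be corrected at the end without disturbing any other check. Appendix A proves the following.

**Lemma 7.** The set $X$ of heavy checks outside $S$ is negligible.

For a middle check $a$, let its *block* $B_a$ be the set of variables within distance $2r-1$ of it. Its space of *moves* is
$$\mathcal M_a=\{z\text{ supported on }B_a:\ (Hz)_{a'}=0\text{ for all }a'\notin S\cup\{a\}\}.$$
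For a law $\mu$ on $\{0,1\}^n$ and $e\sim\mu$, define
$$b_a(\mu)=\mathbb E\,\Big|\mathbb E\big[(-1)^{(He)_a}\ \big|\ e+\mathcal M_a\big]\Big| .$$
Knowing the coset $e+\mathcal M_a$ means knowing $e$ outside $B_a$ and its parities outside $S\cup\{a\}$. Write $b_a$ for the value under independent Bernoulli$(\delta)$ bits.

Let $T$ be the set of middle checks with $b_a\le\eta$, and let $Y$ be the set of all checks outside $S\cup T$. For $a\in T$ we have $b_a<1$, so there is a move
$$z_a\in\mathcal M_a\quad\text{with}\quad(Hz_a)_a=1.\tag{7}$$

One more notion is needed to handle arbitrary targets. If the ball of radius $2r+1$ around $a$ is a tree, deleting $a$ splits it into one branch for each neighbor. Call such a neighbor $i$ *movable* if there is a vector $f$ such that

- $H_Yf=0$ and $f_i=1$;
- $f$ is supported on variables of $B_a$ that lie in the branch of $i$ and have degree at least $\Delta/M^2$.

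A check in $T$ is *good* if this ball is a tree and the check has at least two movable neighbors. Otherwise it is *bad*.

**Lemma 8.** The non-light checks in $Y$ form a negligible set. So do the bad checks.

*Proof.* Let $b_a^*$ be defined like $b_a$, with the set of all heavy checks in place of $S$. Then $b_a=b_a^*$ unless $a$ is within distance $2r$ of $X$.

On the tree, the neighbors of $a$ are conditionally independent, so the bias of their parity is the product of their biases. Apply Lemma 6 with $d_1=d_0$ and $K'=\lfloor\Delta/M\rfloor$. By (1), each of these independent biases has mean at most $(1-g^2/4)^{1/2}$. A middle check has more than $M$ neighbors, so the mean of $b_a^*$ on the tree is at most $e^{-g^2M/8}=\eta^2$.

By Markov's inequality and local convergence, w.h.p. at most $\eta m+o(n)$ middle checks have $b_a^*>\eta$. Together with Lemma 7, this proves the first claim.

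For the second, apply Lemma 6 with $d_1=\lceil\Delta/M^2\rceil$ and $K'=M$. Entropy is at most 1, so with probability at least $g/2$ a branch is such that the revealed data do not always determine $e_i$. In that case, take two configurations with the same data and different $e_i$. Their difference $f$ has the required support, has $f_i=1$, and satisfies all light checks.

The branches are independent. For a check of degree $k>M$, the probability that fewer than two branches have this property is at most $k(1-g/2)^{k-1}\le e^{-gM/4}$. Finally, such an $f$ satisfies all of $Y$ unless a non-light check of $Y$ lies within distance $2r$ of $a$. By the first claim, this affects a negligible set of checks. ∎

Let $F$ be a column basis of $H_Y$. Let $Z$ consist of the variables of degree at least $\Delta/M^2$, together with the blocks of all bad checks.

There are $O(\nu\ln M)$ light checks and $O(\nu\ln M)$ variables of degree at least $\Delta/M^2$. Also $|F|\le|Y|$ and $|W|\le\nu\ln Q$. Lemma 8 therefore gives, w.h.p.,
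$$|F|+|Z|+|W|=O(n/\sqrt L).\tag{8}$$

### D. A sweep that preserves the noise distribution

Let $\mu$ be the product law that is uniform on $F$ and Bernoulli$(\delta)$ elsewhere. It is obtained from the homogeneous Bernoulli$(\delta)$ law by adding an independent vector. Revealing that vector can only increase the mean absolute bias, so
$$b_a(\mu)\le b_a\le\eta\qquad(a\in T).\tag{9}$$

Color $T$ so that checks with intersecting blocks have different colors. A number $C$ of colors independent of $n$ suffices.

The *sweep* takes a vector $e$ and requested bits $(s_a)_{a\in T}$. It visits the checks color by color, and at $a$ it does the following.

1. Give each $z\in\mathcal M_a$ probability proportional to $\mu(e+z)$. Let $\pi$ be the resulting law of $(Hz)_a$.
2. Set $t_a=s_a$ with probability $\min(1,2\pi(s_a))$. Otherwise set $t_a=1+s_a$ and say that $a$ *fails*.
3. Draw $z$ from the law in step 1, conditioned on $(Hz)_a=t_a$. Replace $e$ by $e+z$.

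**Lemma 9.** Suppose that initially $e\sim\mu$, and that $s$ is uniform and independent of $e$. Then $e\sim\mu$ after every step, and each check fails with probability at most $\eta$.

*Proof.* Before the step at $a$, the bit $s_a$ has not been used. It is therefore uniform and independent of the current $e$. Step 2 then gives $t_a$ the law $\pi$, and fails with probability $|\pi(0)-1/2|$.

It follows that $z$ has exactly the law in step 1. So $e$ is resampled from $\mu$ within its coset of $\mathcal M_a$, which preserves $\mu$. By induction, the failure probability is $\mathbb E|\pi(0)-1/2|=b_a(\mu)/2$, and (9) applies. ∎

Failures thus do not accumulate, because the law of $e$ remains exactly $\mu$.

Each step reads and changes only its own block. The final value at a variable, and the failure of a check, therefore depend only on the inputs and random choices within distance $\rho=4rC$. This radius does not depend on $n$.

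### E. Randomizing the syndrome

An arbitrary target does not supply uniform requests. Since the sweep is local, it is enough to make them locally uniform. Let
$$\mathcal D=\{f\text{ supported on }Z:\ H_Yf=0\}.$$

**Lemma 10.** Let $f$ be uniform in $\mathcal D$. Let $o$ be a node whose ball of radius $\rho+2r+1$ is a tree. Then the bits $(Hf)_a$, for $a\in T$ within distance $\rho$ of $o$, are independent and uniform.

*Proof.* These bits are linear functions of $f$. It suffices to find, for each nonempty set $A$ of such checks, a vector $f\in\mathcal D$ with $\sum_{a\in A}(Hf)_a=1$.

If $A$ contains a bad check $a$, take $f=z_a$ from (7). It is supported on $B_a\subseteq Z$ and changes no parity in $Y\cup T$ except that of $a$.

Otherwise choose $a\in A$ farthest from $o$. At least one of its two movable neighbors is its child in the tree rooted at $o$. Take the corresponding vector $f$, which lies in $\mathcal D$. It changes the parity of $a$. Every other check that it touches is farther from $o$ than $a$ is, and so lies outside $A$. ∎

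### F. The encoder

Given $y$, one run consists of five steps.

1. Draw $e\sim\mu$. Let $x$ be the unique vector that equals $y+e$ outside $F$ and satisfies $H_Yx=0$.
2. Add to $x$ an independent uniform vector $f\in\mathcal D$.
3. Run the sweep from $e$ with requests $s=H_Tx$. Add each move to $x$ as well as to $e$.
4. For each check $a$ that failed, add $z_a$ to $x$.
5. For each check $a\in S$ that $x$ violates, add $w_a$ to $x$.

*The output is a codeword.* Step 1 is well defined because $F$ is a column basis of $H_Y$. The checks in $Y$ remain satisfied afterwards. A move at $a\in T$ changes no other parity in $T$, so after step 3 the violated checks of $T$ are exactly those that failed. Step 4 corrects them. Step 5 corrects $S$ and changes no other parity.

*Distortion.* Fix a graph that satisfies (8) and in which all but $o(n)$ balls of radius $\rho+2r+1$ are trees. These conditions hold w.h.p. and do not involve $y$.

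Now fix any $y$. Given the initial $e$, the vector $s$ is a fixed translate of $H_Tf$. By Lemma 10, around all but $o(n)$ nodes the inputs within distance $\rho$ have exactly the law assumed in Lemma 9. By locality, the final $e$ has expected weight at most $\delta n+o(n)$ outside $F$. For the same reason, the expected number of failures is at most $\eta m+o(n)$.

Outside $F\cup Z\cup W$ and the blocks of the failed checks, the output satisfies $x+y=e$. Since $\Gamma\eta=e^{O(L^2)-g^2M/16}$, we obtain, uniformly in $y$,
$$\mathbb E\,d_H(x,y)\le\delta+\frac{|F|+|Z|+|W|}n+\Gamma\eta\frac mn+o(1)\le\delta+O(L^{-1/2})+o(1).$$
For large $\Delta$ and $n$ this is at most $D_R+3\varepsilon/4$. By Markov's inequality, one run has distortion at most $D_R+\varepsilon$ with probability at least $\varepsilon/4$. The best of $n$ independent runs misses this bound with probability at most $e^{-\varepsilon n/4}$.

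*Running time.* Gaussian elimination finds $S$, the vectors $w_a$, the basis $F$, the linear map of step 1 and a basis of $\mathcal D$ in $O(n^3)$ operations. The biases, the moves and the movable neighbors are found by enumeration in balls of bounded size. Each run then takes $O(n^2)$ operations. This proves Theorem 4(b). ∎

## V. Conclusion

In the ensemble of [1], the clustering transition at $R=1/5$ is a sharp threshold for stable encoders, but the best polynomial-time distortion has no jump there. In the harmonic ensemble, a fully clustered code can be quantized within $\varepsilon$ of the Shannon bound for every target, and it is also a near-capacity channel code. Clustering of the constraints therefore does not by itself make CVP hard.

The results have limits. The degrees in Theorem 4 are very large and the sweep enumerates up to $2^\Gamma$ moves per step, so the encoder is not practical. We do not determine the value of $D_{\rm poly}$, and we do not claim that the particular algorithms of [1] are stable. The proof also relies on the spread of the degrees. Whether regular LDPC codes can be quantized efficiently near their optimum remains open.

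## Appendix A: Span of the low-degree columns

We prove Lemma 7. Split $W$ into the set $W_1$ of variables with degree in $(M^2,Q]$ and the set $W_2$ of variables with degree at most $M^2$. Put
$$Q'=Q-M^2,\qquad N_1=\nu Q',\qquad q=N_1/N.$$
Thus $W_1$ has $N_1$ half-edges. As $\Delta$ grows, $q\to0$ and $Q$ exceeds every fixed power of $M$.

### 1. Degrees into $W_1$

Reveal which check half-edges are matched to $W_1$, but not yet their partners. Let $k'_a$ be the number of these half-edges at check $a$. Among checks of degree $k$, the empirical law of $k'_a$ converges in probability to Binomial$(k,q)$. For $j\ge1$,
$$\sum_{k\ge j}\frac1k\binom kjq^j(1-q)^{k-j}=\frac1j .$$
Since $\alpha'<\alpha$, w.h.p. at most $\alpha\nu/j$ checks have $k'_a=j$, for every $j\ge1$. We condition on this event.

### 2. Dependencies are small

Call a set $A$ of checks with $k'_a\ge1$ a *dependency* if its rows sum to zero on $W_1$. Define its volume by $\sum_{a\in A}k'_a=\omega N_1$, and put
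$$\bar\omega=\min(\omega,1-\omega),\qquad t=\bar\omega Q' .$$

For any $u\ge1$, the number of sets of volume at most $u\nu$ is at most
$$e^{\nu}\prod_{a:\,k'_a\ge1}\big(1+e^{-k'_a/u}\big)\le\exp\big(\nu[\alpha\ln2\,\ln u+3]\big).\tag{A1}$$
Here we used $\sum_{j\le u}1/j\le1+\ln u$ and $\sum_{j>u}e^{-j/u}/j\le1$. By complementation, the same bound holds for sets of volume at least $N_1-u\nu$.

The half-edges of a fixed set $A$ are matched to a uniform subset of $\omega N_1$ half-edges of $W_1$. Marking half-edges independently with probability $\omega$ gives exactly this number with probability at least $1/(N_1+1)$. Hence
$$\Pr[A\text{ is a dependency}]\le(N_1+1)\prod_{M^2<d\le Q}\Big(\frac{1+(1-2\omega)^d}2\Big)^{\nu/d}.\tag{A2}$$

Suppose that $t\ge1$. In the product keep only the factors with $d>d_*=\max(M^2,1/\bar\omega)$. The logarithm of each base is at most $-\ln2+e^{-2\bar\omega d}$. Moreover,
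$$\sum_{d>1/\bar\omega}\frac{e^{-2\bar\omega d}}d\le\frac12,\qquad\sum_{d_*<d\le Q}\frac1d\ge\ln\frac Q{d_*}-1 .$$
Put $\xi=2\ln M/\ln Q$, which tends to zero as $\Delta$ grows. Since $t\le Q$, we have $Q/d_*\ge\min(Q^{1-\xi},t)\ge t^{1-\xi}$.

Combining (A2) with (A1) at $u=t$, the expected number of dependencies of the given volume is at most
$$(N_1+1)\exp\big(\nu[5-(1-\alpha-\xi)\ln2\,\ln t]\big).$$
This is at most $(N_1+1)e^{-\nu}$ for $t\ge t_*$, where $t_*\ge1$ depends only on $\alpha$.

Now suppose that $\omega>1/2$ and $t<t_*$. By (A1) there are $e^{O(\nu)}$ such sets. Every odd $d$ in (A2) has base at most $1/2$, and the sum of $1/d$ over these degrees diverges as $\Delta$ grows. So the expected number of these dependencies is also exponentially small in $\nu$.

There are only $N_1+1$ possible volumes. Thus w.h.p. every dependency has volume at most $t_*\nu$. The dependencies form a vector space, and a uniform one contains each check in their union with probability $1/2$. Their union therefore has volume at most $2t_*\nu$.

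### 3. The unresolved checks carry few edges

Let $U$ be the set of checks $a$ for which $1_a$ is not in the span of the columns of $W_1$. By linear duality, $U$ consists of the union of the dependencies and the checks with $k'_a=0$.

We bound the total degree of $U$ in three parts, writing $k_a$ for the degree of $a$.

- All checks with $k_a\le\Delta/M^3$ have total degree at most $\alpha\nu\Delta/M^3\le N/M^3$.
- The checks of $U$ with $k'_a\ge qk_a/2$ have total degree at most $4t_*\nu/q=4t_*N/Q'$.
- By the Chernoff bound, the checks with $k_a>\Delta/M^3$ and $k'_a<qk_a/2$ w.h.p. have total degree at most $Ne^{-Q'/(8M^3)}+o(n)$.

So w.h.p. the total degree of $U$ is at most $2N/M^3$.

### 4. Using $W_2$

Condition on all edges at $W_1$. The rest of the matching is uniform and has at least $N/2$ half-edges on each side.

The probability that a Binomial$(k,q)$ variable exceeds $k/2$ is at most $2^kq^{k/2}\le e^{-k}$. Hence w.h.p. all but $e^{-M}m+o(n)$ heavy checks still have at least $\Delta/(2M)$ unmatched half-edges.

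Take such a check $a\in U$, and expose $\lceil\Delta/(2M)\rceil$ of these half-edges in turn. When one leads to $W_2$, expose the other edges of that variable too. Only a bounded number of edges is exposed, so collisions have probability $o(1)$.

Each trial reaches $W_2$ with conditional probability at least $M^2/(2\Delta)$. The other edges of that variable then all avoid $U$ with probability at least $1-4/M-o(1)\ge1/2$. If both events occur, its column is $1_a$ plus unit vectors already spanned by $W_1$, and so $a\in S$. All trials fail with probability at most
$$\Big(1-\frac{M^2}{4\Delta}\Big)^{\Delta/(2M)}+o(1)\le e^{-M/8}+o(1).$$

The number of heavy checks in $U$ with no such neighbor changes by a bounded amount when two edges of the remaining matching are switched. By Azuma's inequality it is w.h.p. within $o(n)$ of its mean. Thus $|X|\le2e^{-M/8}m+o(n)$ w.h.p. ∎

## Appendix B: Relation to channel decoding

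### 1. Expansion and distance

For a set $U$ of variables, let $\mathrm{vol}(U)$ be its total degree. We claim that for some $\gamma>0$, w.h.p. every nonempty $U$ with $|U|\le\gamma n$ has more than $\frac34\mathrm{vol}(U)$ neighboring checks.

Let $|U|=j$ and $v=\mathrm{vol}(U)\ge5j$. Expose the edges of $U$ in turn. Each hits an already visited check with probability at most $Kv/(N-v)$. For small $\gamma$, the probability of at least $v/4$ such events is at most
$$2^v\Big(\frac{Kv}{N-v}\Big)^{v/4}\le(c_1j/n)^{5j/4}.$$
A union bound over the at most $(en/j)^j$ sets gives $\sum_{j\le\gamma n}(c_2j/n)^{j/4}=o(1)$. Here $c_1$ and $c_2$ depend only on the profile.

On this event, more than $\mathrm{vol}(U)/2$ checks have exactly one edge to $U$. Hence $U$ is not the support of a codeword, which proves the distance bound.

Bit flipping now works as in [21]. If $U$ is the current error set, some variable in $U$ has more than half of its edges leading to such checks. Flipping it reduces the number of violated checks.

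Start with an error set $U_0$ of size at most $\gamma n/(\Delta+1)$, and repeatedly make any flip that reduces this number. There are at most $\Delta|U_0|$ flips, so the error set never exceeds $\gamma n$. The procedure can therefore stop only at the transmitted word.

### 2. Belief Propagation

Choose $p_0\in[D_R-\varepsilon,D_R)$ with $h(p_0)>\alpha-\varepsilon$. Put
$$\alpha_1=\frac{\alpha+h(p_0)}2,\qquad \lambda=\frac{h(p_0)}{\alpha_1}<1 .$$
Choose $d_0\ge5$ with $\lambda^{(d_0-3)/2}<\alpha_1$, and then $\Delta$ so large that $\alpha'\ge\alpha_1$.

Let $\mathsf c$ now be the binary symmetric channel with parameter $p\le p_0$. Density evolution started from useless check messages converges to a fixed point $(\mathsf u,\mathsf v)$. If this fixed point is perfect, a fixed number of BP iterations w.h.p. leaves fewer than any prescribed positive fraction of errors [20, Chapter 4].

The identities (6) are purely algebraic, and they hold at the fixed point with $d_1=d_0$ and $K'=K$. Together with (1), they give
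$$\alpha_1\mathrm{Ent}(\mathsf v)\le\alpha'\,\mathrm{Ent}(\mathsf u^{\boxtimes K})\le\phi_{d_0-1}(\mathsf v)\le\min\big\{h(p_0),\ \mathrm{Ent}(\mathsf v)^{(d_0-1)/2}\big\}.$$
The first term of the minimum gives $\mathrm{Ent}(\mathsf v)\le\lambda$. If $\mathrm{Ent}(\mathsf v)>0$, the second gives $\alpha_1\le\lambda^{(d_0-3)/2}$, a contradiction. The fixed point is therefore perfect, and bit flipping removes the remaining errors. This proves Theorem 4(c).

### 3. The rate and the optimum

When the transmitted codeword is uniform, the received word reveals nothing about the noise beyond its syndrome. So for $p\le p_0$ the noise is w.h.p. recoverable from $H$ and the syndrome.

At most $2^{\operatorname{rank}H}$ noise patterns can be recovered in this way. A set of Bernoulli$(p_0)$ measure at least $1/2$ has at least $2^{nh(p_0)-o(n)}$ elements. Hence, w.h.p.,
$$nh(p_0)-o(n)\le\operatorname{rank}H\le m .$$
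Since $h(p_0)>\alpha-\varepsilon$ and $m/n$ is close to $\alpha$, the rate is within $\varepsilon$ of $R$. With the distance bound and Lemma 1, this proves Theorem 4(a).

For Corollary 5, put $p_1=\min(p,p_0)$. Fano's inequality shows that the syndrome has entropy at least $nh(p_1)-o(n)$, given $H$, at noise level $p_1$. Adding independent noise cannot decrease this entropy, so the same bound holds at level $p$.

Let $e^*$ be a minimum-weight vector with syndrome $Hy$, and let $w=\mathbb E|e^*|/n\le1/2$. Then $w$ is the expected optimal distortion. Since $e^*$ determines the syndrome,
$$nh(p_1)-o(n)\le\mathbb H(e^*\mid H)\le nh(w).$$
Thus $w\ge\min(p,D_R-\varepsilon)-o(1)$.

If $p\le D_R-\varepsilon$, use the decoder, and return zero if it does not end at a codeword. The expected distortion is $p+o(1)$. Otherwise use the encoder of Theorem 4(b), whose expected distortion is at most $D_R+\varepsilon+o(1)$. In both cases the excess over $w$ is at most $2\varepsilon+o(1)$. ∎
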